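\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hk}{\mathcal{H}_K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{MONK Without Empirical Processes -- A Short Proof of\\
Outlier-Robust Mean Embedding Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MONK estimators of Lerasle, Szab\'o, Mathieu and Lecu\'e recover kernel mean
embeddings and maximum mean discrepancies with sub-Gaussian accuracy from
heavy-tailed, contaminated data. Their analysis combines a smoothed indicator,
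McDiarmid's inequality, symmetrization and the contraction principle. In this
paper we remove all four ingredients. We bound the expected supremum of a single
random product by multiplying it out and using the Cauchy--Schwarz inequality.
One application of Markov's inequality then gives both MONK theorems under their
original assumptions, with constants at least as good and a smaller failure
probability.
\end{abstract}

\section{Introduction}

A kernel $K$ turns a probability distribution $\P$ into a point of a reproducing
kernel Hilbert space (RKHS), its \emph{mean embedding}
$\mu_\P=\E_{x\sim\P}K(\cdot,x)$. The distance between two such points is the
\emph{maximum mean discrepancy} (MMD), a standard statistic for two-sample
testing \citep{gretton}. When $K$ is unbounded, sample averages estimate these
quantities poorly: they inherit the heavy tails of the features, and one
corrupted observation can move them arbitrarily far.

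The median-of-means principle \citep{ny,jvv,ams} solves this problem on the real
line. \citet{lm-mean} showed that it also yields dimension-free sub-Gaussian
bounds in $\mathbb{R}^d$, assuming only that the covariance exists. \citet{monk}
proved such bounds in an RKHS, in the presence of outliers, for their minmax
median-of-means (MONK) estimators of $\mu_\P$ and of MMD.

The difficulty in these results is to show that most block means are accurate in
\emph{all directions simultaneously}. \citet{lm-mean} use a net of the sphere
together with empirical process tools. The shortest argument that we know for
MONK is the net-free one of \citet{monk}. It replaces the indicator of an
inaccurate block by a Lipschitz function, bounds the mean of that function by
Chebyshev's inequality, concentrates the supremum by McDiarmid's inequality, and
bounds the expected supremum by symmetrization and contraction. See
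\citet{lm-survey} and \citet{notes} for expositions of these techniques, and
\citet{ort} for recent uses of such counting bounds. \citet{dl} shortened the
deterministic part of the analysis and extended the bounds to general norms,
still relying on empirical processes. A second route to uniformity, developed
for other estimators, is PAC-Bayesian \citep{cg,or,mz}. There one perturbs the
direction by a Gaussian vector, applies the variational formula for relative
entropy, and accounts for the effect of the perturbation.

Our goal is a proof that needs neither toolbox. It rests on one inequality: for
i.i.d.\ random vectors $Y_1,\dots,Y_Q$ in a Hilbert space,
\begin{equation}\label{eq:product}
 \E\sup_{\|f\|\le1}\prod_{q=1}^Q\big(1+\ip{f}{Y_q}^2\big)
 \le\exp\Big(\|A\|+2\sqrt{\Tr A}\Big),\qquad A=Q\,\E[Y_1\otimes Y_1].
\end{equation}
Every $q$ with $|\ip{f}{Y_q}|>1$ at least doubles the product, so
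\eqref{eq:product} limits the number of such $q$ in all directions at once. Its
proof uses the Cauchy--Schwarz inequality, the multinomial theorem and a
geometric series.

Several ingredients are borrowed. Applying Markov's inequality to a product of
quadratic factors, whose expectation involves only second moments, is the device
of \citet{catoni}. Deriving tail bounds from elementary symmetric polynomials
goes back to \citet{sss}. Our Cauchy--Schwarz step is the classical bound of a
homogeneous polynomial by its Bombieri norm \citep{bbem}; for a product of
linear forms it amounts to a bound by the permanent of the Gram matrix
\citep{mn,yp}. The reduction to a uniform median is due to \citet{monk}, and we
carry it out through an identity of \citet[Proposition~1]{dl}. To our knowledge,
inequality \eqref{eq:product} and the resulting proof are new. Each of the
borrowed steps is proved below.

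Section~\ref{sec:defs} defines the estimators and Section~\ref{sec:results}
states the bounds. The complete proofs are in Sections~\ref{sec:proofs}
and~\ref{sec:lemma}.

\section{Definitions \& Problem Formulation}\label{sec:defs}

\textbf{Notations:} We write $[N]=\{1,\dots,N\}$. Let $K\not\equiv0$ be a
continuous kernel on a separable topological space, so that its RKHS $\Hk$ is
separable. The inner product, norm and closed unit ball of $\Hk$ are
$\ip{\cdot}{\cdot}$, $\|\cdot\|$ and $B_K$. For an operator $A$, $\|A\|$ is the
operator norm and $\Tr A$ the trace, and $(g\otimes h)f=\ip{h}{f}g$. The
covariance operator of a Borel probability measure $\P$ is
\[
 \Sigma_\P=\E_{x\sim\P}\big([K(\cdot,x)-\mu_\P]\otimes[K(\cdot,x)-\mu_\P]\big).
\]
It is well defined and trace-class exactly when $\E_{x\sim\P}K(x,x)<\infty$. We
set $\MMD(\P,\Q)=\|\mu_\P-\mu_\Q\|$.

The median of an even number of reals may be taken to be the lower middle value,
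the upper one, or their average. Under each convention $\med$ commutes with
translations and with multiplication by non-negative scalars, and
$|\med_{q\in[Q]}t_q|>\epsilon$ forces $|t_q|>\epsilon$ for at least $Q/2$
indices.

\textbf{Data:} Fix a partition of $[N]$ into blocks $S_1,\dots,S_Q$ of size
$N/Q$. Let $x^\circ_{1:N}\sim\P$ and $y^\circ_{1:N}\sim\Q$ be two independent
i.i.d.\ samples. We observe $x_n=x_n^\circ$ (for MMD,
$(x_n,y_n)=(x^\circ_n,y^\circ_n)$) for all but at most $N_c$ indices $n$, where
\begin{equation}\label{eq:Nc}
 N_c\le Q(1/2-\delta)\qquad\text{for some }\delta\in(0,1/2].
\end{equation}
The positions and values of the outliers are arbitrary and may depend on the
clean samples.

\textbf{Estimators:} The MONK estimators \citep{monk} are
\begin{align*}
 \hat\mu_{\P,Q}&\in\argmin_{h\in\Hk}\sup_{g\in\Hk}\tilde J(h,g),\\
 \tilde J(h,g)&=\med_{q\in[Q]}\frac QN\sum_{n\in S_q}
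   \Big(\|h-K(\cdot,x_n)\|^2-\|g-K(\cdot,x_n)\|^2\Big),\\
 \widehat{\MMD}_Q(\P,\Q)&=\sup_{f\in B_K}\med_{q\in[Q]}\frac QN\sum_{n\in S_q}
   \ip{f}{K(\cdot,x_n)-K(\cdot,y_n)}.
\end{align*}
Our \textbf{goal} is to bound their errors in terms of
\begin{equation}\label{eq:eps}
 \epsilon(\Sigma)=\max\left(\sqrt{\frac{2\|\Sigma\|Q}{\delta N}},\
 \frac{24}{\delta}\sqrt{\frac{\Tr\Sigma}{N}}\right).
\end{equation}

\section{Main Results}\label{sec:results}

The following statements contain Theorems~1 and~2 of \citet{monk}. The first
holds for every choice of the minimizer $\hat\mu_{\P,Q}$.

\begin{theorem}[Deviation \& robustness of $\hat\mu_{\P,Q}$]\label{thm:mean}
Let $\Sigma_\P$ be trace-class and let \eqref{eq:Nc} hold. With probability at
least $1-e^{-\delta Q/10}$,
\[
 \|\hat\mu_{\P,Q}-\mu_\P\|\le2\,\epsilon(\Sigma_\P).
\]
In particular, if $\eta\in(0,1)$ and $Q=72\delta^{-2}\ln(1/\eta)$, then with
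probability at least $1-\eta$,
\[
 \|\hat\mu_{\P,Q}-\mu_\P\|\le\frac{24}{\delta}
 \max\left(\sqrt{\frac{\|\Sigma_\P\|\ln(1/\eta)}{\delta N}},\
 2\sqrt{\frac{\Tr\Sigma_\P}{N}}\right).
\]
\end{theorem}

\begin{theorem}[Deviation \& robustness of $\widehat{\MMD}_Q$]\label{thm:mmd}
Let $\Sigma_\P$ and $\Sigma_\Q$ be trace-class and let \eqref{eq:Nc} hold. With
probability at least $1-e^{-\delta Q/10}$,
\[
 \big|\widehat{\MMD}_Q(\P,\Q)-\MMD(\P,\Q)\big|\le\epsilon(\Sigma_\P+\Sigma_\Q).
\]
In particular, if $\eta\in(0,1)$ and $Q=72\delta^{-2}\ln(1/\eta)$, then with
probability at least $1-\eta$ this error is at most
\[
 \frac{12}{\delta}
 \max\left(\sqrt{\frac{(\|\Sigma_\P\|+\|\Sigma_\Q\|)\ln(1/\eta)}{\delta N}},\
 2\sqrt{\frac{\Tr\Sigma_\P+\Tr\Sigma_\Q}{N}}\right).
\]
\end{theorem}

\begin{proof}[Proof (sketch)]
Let $Y_q$ be the error of the $q$-th clean block mean, divided by $\epsilon$. If
the claimed bound fails, some $f\in B_K$ has $|\ip{f}{Y_q}|>1$ for at least
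$\delta Q$ blocks, and the product in \eqref{eq:product} is at least
$2^{\delta Q}$. By \eqref{eq:eps}, the right-hand side of \eqref{eq:product} is
at most $e^{7\delta Q/12}$. Since $e^{7/12}<2$, Markov's inequality concludes.
Section~\ref{sec:proofs} gives the details and Section~\ref{sec:lemma} proves
\eqref{eq:product}.
\end{proof}

\textbf{Remarks}:
\begin{itemize}
\item Why a product helps: The number of inaccurate blocks is a discontinuous
function of $f$, while the product is a polynomial in $f$. Cauchy--Schwarz
bounds each term of its expansion by a quantity free of $f$, so the supremum
disappears \emph{before} any expectation is taken. What remains has degree at
most two in each $Y_q$, and its expectation can be computed exactly from the
covariance.

\item Constants: In Theorem~1 of \citet{monk} the prefactor is
$12(1+\sqrt2)/\delta$ instead of $24/\delta$, and the first term of the maximum
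has an extra factor $\sqrt6$. The last display of Theorem~\ref{thm:mmd} is their
Theorem~2 as stated. (The calculation in their Section~A.2 ends with a first
term $\sqrt6$ times larger than the stated one; we obtain the stated constant.)
Their condition $Q<N/2$ is not needed.

\item Dependence on $\delta$: The failure probability is $e^{-\delta Q/10}$
instead of $e^{-\delta^2Q/72}$. Hence $Q=10\delta^{-1}\ln(1/\eta)$ blocks
already give confidence $1-\eta$, provided \eqref{eq:Nc} holds for this $Q$. The
first term of the bound then scales as $\delta^{-1}$ rather than
$\delta^{-3/2}$.

\item Scope: The argument works directly in any separable Hilbert space, with no
finite-dimensional approximation. It does use the inner product, so it does not
replace the empirical process method for general norms.
\end{itemize}

\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

Section~\ref{sec:proofs} deduces both theorems from \eqref{eq:product}, and
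Section~\ref{sec:lemma} proves that inequality.

\section{Proofs of Theorem~\ref{thm:mean} and Theorem~\ref{thm:mmd}}
\label{sec:proofs}

We treat the two theorems together, setting
\begin{align*}
 z_n&=K(\cdot,x_n),&\mu&=\mu_\P,&\Sigma&=\Sigma_\P
   &&\text{for Theorem~\ref{thm:mean}},\\
 z_n&=K(\cdot,x_n)-K(\cdot,y_n),&\mu&=\mu_\P-\mu_\Q,&\Sigma&=\Sigma_\P+\Sigma_\Q
   &&\text{for Theorem~\ref{thm:mmd}}.
\end{align*}
Let $\bar z_q$ be the average of $z_n$ over $S_q$, and let $\bar z_q^\circ$ be
the same average for the clean data. In both cases the $\bar z_q^\circ$ are
i.i.d.\ with mean $\mu$ and covariance $(Q/N)\Sigma$. Step-1 reduces both errors
to
\[
 r=\sup_{f\in B_K}\big|\med_q\ip{f}{\bar z_q-\mu}\big|,
\]
and Step-2 bounds $r$.

\medskip\noindent\textbf{Step-1}:
Let $D(h)=\sup_{f\in B_K}\med_q\ip{f}{\bar z_q-h}\ge0$. Since
$\med_q\ip{f}{\bar z_q-h}=\ip{f}{\mu-h}+\med_q\ip{f}{\bar z_q-\mu}$, taking
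suprema gives
\begin{equation}\label{eq:D}
 \big|D(h)-\|\mu-h\|\big|\le r\qquad\text{for all }h\in\Hk.
\end{equation}
In the setting of Theorem~\ref{thm:mmd}, the case $h=0$ reads
$|\widehat{\MMD}_Q(\P,\Q)-\MMD(\P,\Q)|\le r$.

In the setting of Theorem~\ref{thm:mean}, write $g=h+tf$ with $\|f\|=1$ and
$t\ge0$. Expanding the squares and maximizing over $t$,
\[
 \sup_{g}\tilde J(h,g)
 =\sup_{\|f\|=1}\ \sup_{t\ge0}\big(2t\med_q\ip{f}{\bar z_q-h}-t^2\big)=D(h)^2 .
\]
Thus $\hat\mu_{\P,Q}$ minimizes $D$,\footnote{A minimizer exists: $D$ is
$1$-Lipschitz, tends to infinity with $\|h\|$, and does not increase when $h$ is
projected onto the finite-dimensional span of $\bar z_1,\dots,\bar z_Q$.} and
\eqref{eq:D} yields
\[
 \|\hat\mu_{\P,Q}-\mu\|\le D(\hat\mu_{\P,Q})+r\le D(\mu)+r\le2r.
\]

\medskip\noindent\textbf{Step-2}:
We show that $r\le\epsilon:=\epsilon(\Sigma)$ with probability at least
$1-e^{-\delta Q/10}$. If $\Sigma=0$, then almost surely more than half of the
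$\bar z_q$ equal $\mu$, and $r=0$. Otherwise put
\[
 Y_q=\frac{\bar z^\circ_q-\mu}{\epsilon},\qquad
 W=\sup_{f\in B_K}\prod_{q=1}^Q\big(1+\ip{f}{Y_q}^2\big).
\]
The variable $W$ depends only on the clean data, and it is measurable because
$B_K$ is separable.

If $r>\epsilon$, some $f\in B_K$ has $|\ip{f}{\bar z_q-\mu}|>\epsilon$ on at
least $Q/2$ blocks. By \eqref{eq:Nc}, at least $\delta Q$ of these blocks
contain no outlier and therefore satisfy $|\ip{f}{Y_q}|>1$. So $r>\epsilon$
implies $W\ge2^{\delta Q}$.

By \eqref{eq:eps}, the operator
$A=Q\,\E[Y_1\otimes Y_1]=Q^2\Sigma/(N\epsilon^2)$ satisfies $\|A\|\le\delta Q/2$
and $\sqrt{\Tr A}\le\delta Q/24$. Markov's inequality and Lemma~\ref{lem:product}
give
\[
 \Pr\big(W\ge2^{\delta Q}\big)
 \le\exp\Big[\delta Q\Big(\frac12+\frac1{12}-\ln2\Big)\Big]\le e^{-\delta Q/10}.
\]
This proves the first claim of each theorem. For the second, substitute
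$Q=72\delta^{-2}\ln(1/\eta)$ in \eqref{eq:eps}, and use
$e^{-\delta Q/10}=\eta^{7.2/\delta}\le\eta$ and
$\|\Sigma_\P+\Sigma_\Q\|\le\|\Sigma_\P\|+\|\Sigma_\Q\|$. \qed

\section{Technical Lemma}\label{sec:lemma}

\begin{lemma}[Product bound]\label{lem:product}
Let $Y_1,\dots,Y_Q$ be i.i.d.\ random vectors in a separable real Hilbert space
with $\E\|Y_1\|^2<\infty$, and let $A=Q\,\E[Y_1\otimes Y_1]$. Then
\[
 \E\sup_{\|f\|\le1}\prod_{q=1}^Q\big(1+\ip{f}{Y_q}^2\big)
 \le\exp\Big(\|A\|+2\sqrt{\Tr A}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $A\ne0$. Since $A$ is self-adjoint, non-negative and trace-class,
we can take coordinates in an orthonormal basis of its eigenvectors, with
eigenvalues $a_j\ge0$. Then $\E[Y_{q,i}Y_{q,j}]$ equals $a_j/Q$ if $i=j$, and
$0$ otherwise. Below, $\alpha$ ranges over finitely supported sequences of
non-negative integers, with $|\alpha|=\sum_j\alpha_j$ and
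$f^\alpha=\prod_jf_j^{\alpha_j}$.

Fix $m\in[Q]$. Multiplying out $m$ absolutely convergent series, we get
\[
 \prod_{q=1}^m\ip{f}{Y_q}=\sum_{|\alpha|=m}c_\alpha f^\alpha ,
\]
where $c_\alpha$ is the sum of $Y_{1,j_1}\cdots Y_{m,j_m}$ over the
$n_\alpha=m!/\prod_j\alpha_j!$ tuples $(j_1,\dots,j_m)$ in which each $j$ occurs
$\alpha_j$ times. By independence, distinct tuples give orthogonal terms in
$L^2$, so $\E c_\alpha^2=n_\alpha a^\alpha/Q^m$. The Cauchy--Schwarz inequality
and the multinomial theorem give
\[
 \prod_{q=1}^m\ip{f}{Y_q}^2
 \le\Big(\sum_{|\alpha|=m}n_\alpha f^{2\alpha}\Big)
    \Big(\sum_{|\alpha|=m}\frac{c_\alpha^2}{n_\alpha}\Big)
 =\|f\|^{2m}\sum_{|\alpha|=m}\frac{c_\alpha^2}{n_\alpha}.
\]
The last sum does not depend on $f$, hence
\begin{equation}\label{eq:degree-m}
 \E\sup_{\|f\|\le1}\prod_{q=1}^m\ip{f}{Y_q}^2\le Q^{-m}\sum_{|\alpha|=m}a^\alpha .
\end{equation}

Now expand
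$\prod_{q}(1+\ip{f}{Y_q}^2)=\sum_{S\subseteq[Q]}\prod_{q\in S}\ip{f}{Y_q}^2$.
For any $u>\|A\|$,
\begin{align*}
 \E\sup_{\|f\|\le1}\prod_{q=1}^Q\big(1+\ip{f}{Y_q}^2\big)
 &\stackrel{(a)}{\le}\sum_{m=0}^Q\binom QmQ^{-m}\sum_{|\alpha|=m}a^\alpha
  \stackrel{(b)}{\le}e^u\sum_\alpha\frac{a^\alpha}{u^{|\alpha|}}\\
 &\stackrel{(c)}{=}e^u\prod_j\Big(1+\frac{a_j}{u-a_j}\Big)
  \stackrel{(d)}{\le}\exp\Big(u+\frac{\Tr A}{u-\|A\|}\Big).
\end{align*}
Here (a) applies \eqref{eq:degree-m} to each $S$ of size $m$ (the empty set
contributes $1$), (b) uses $\binom QmQ^{-m}\le1/m!\le e^u/u^m$, (c) sums a
geometric series in each coordinate, and (d) uses $1+x\le e^x$ and
$a_j\le\|A\|$. Take $u=\|A\|+\sqrt{\Tr A}$.
\end{proof}

\end{document}
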